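# The Natarajan Dimension Characterizes Agnostic Open-Set Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

An open-set classifier answers either with a label it has seen or with a joker, which is correct when the test label is new. We determine which models allow such answers to be accurate, for countable feature and label spaces and arbitrary label frequencies. With i.i.d. data, sets of $k$ answers can asymptotically match the best classifier in a model, uniformly over populations, if and only if the model has finite $k$-Natarajan dimension $d$. The same condition determines whether conformal sets, valid under exchangeability, can have size at most $k$ with probability tending to one whenever the model's best error is below the significance level by a fixed margin. For fixed $k$ and $d\ge1$, the excess error is $O(\sqrt{d\log^3 n/n})$, which is optimal up to logarithms when $k=1$. Without the joker, learning is known to require finiteness of the larger DS dimension, so that requirement comes entirely from having to name unseen labels. We also characterize the well-specified case, and show that the graph dimension governs single answers when the benchmark may use the joker too. The results are statistical, and we do not claim computational efficiency.

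Keywords: Conformal Prediction; Good–Turing Estimator; List Learning; Natarajan Dimension; Open-Set Classification.

## 1 Introduction

### 1.1 Background and Motivation

When a population contains many rare classes, even a large sample misses some of them. Xie, Zhou, Liang, Favaro and Sesia [1] adapted conformal prediction [2] to this situation. They add a joker that stands for every unseen label, and decide whether to include it through a test related to the Good–Turing estimator [3]. Their sets are valid under exchangeability, but their size depends on the classifier and novelty score supplied by the user.

This leaves a basic question open. For which models can one identify a seen label *and* recognize a new one, whatever the label frequencies?

The corresponding question without a joker has a long history. The Natarajan dimension characterizes learnability with finitely many labels [4]. With infinitely many labels, Brukhim et al. [5] constructed an unlearnable model of Natarajan dimension one, and proved that the right parameter is the DS dimension of [6]. We show that the joker restores Natarajan's characterization.

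### 1.2 Preview of Contributions and Paper Outline

Our main results are Theorems 4 and 5. They characterize the models with which open-set prediction sets of size $k$ can compete under arbitrary i.i.d. populations, on countable spaces. For $k=1$, they fit into the following picture.

| Who may answer with the joker | Condition for uniformly vanishing excess error |
|---|---|
| Nobody | finite DS dimension [5] |
| The predictor | finite Natarajan dimension (Theorem 4) |
| The predictor and the benchmark | finite graph dimension (Theorem 6) |

The three conditions are all different.

Section 3 solves the problem for a fixed dictionary of named labels, using a combinatorial lemma that allows unlimited variety among the other labels. Section 4 passes to the random dictionary observed in the data. It treats well-specified models under exchangeability, develops a Good–Turing method for selecting among predictors, and states the main results. Section 5 examines other ways of scoring new labels, including the use of two jokers. All proofs are in Appendix A1.

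### 1.3 Related Work

The closest results concern learning without a joker. Cohen et al. [7] and Pabbaraju [8] established that excess error $\epsilon$ requires $\widetilde\Theta(d_{\rm DS}/\epsilon+d_1/\epsilon^2)$ observations, where $d_1$ is the Natarajan dimension. Lists of $k$ labels are governed by the $k$-DS dimension [9], with an analogous upper bound [8]. Theorem 4 removes the DS term for every fixed $k$, even when that term is infinite.

Natarajan-type bounds are already known when the true label lies in a given finite menu [5, 7]. Our predictor must also decide *whether* it does. Merging the other labels into one class does not settle this, as Example 1 shows.

Earlier guarantees and impossibility results for detecting new categories [10, 11] draw those categories from a different distribution. We follow [1] in using a single population. The revised version of [1] proves convergence to an oracle under additional consistency conditions, whereas we seek necessary and sufficient conditions on a model. Feldman et al. [12] study Good–Turing estimates for data-selected regions under VC or mutual-information restrictions. Our candidates may depend arbitrarily on the observed dictionary, so we design the final predictor to make its coverage estimable.

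Several tools are borrowed. One-inclusion prediction comes from [13], and its list version from [9]. Counting shattered structures as a potential follows [14, 15]. Building a finite candidate family by sample compression follows [16, 7]. The calibration in Section 4.4 adapts the counting argument of [1]. The new ingredients are the extremal walk in Lemma A1, the intersection rule (2), and the quadratic joker rule (3).

## 2 Preliminaries

### 2.1 Setup and Problem Statement

The feature space $\mathcal X$ and the label space $\mathcal Y$ are countable, which avoids measurability questions, and $\mathcal Y$ is infinite. We observe $Z_i=(X_i,Y_i)$ for $i\in[n]$, together with $X_{n+1}$. The set of observed labels is $\mathcal Y_n$. Constants $c_k,C_k>0$ depend only on $k$, and logarithms are natural.

A *dictionary* is a finite set $B\subset\mathcal Y$. For $y\in\mathcal Y\cup\{\circledast\}$, put
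$$\phi_B(y)=\begin{cases}y,&y\in B,\\ \circledast,&\text{otherwise.}\end{cases}$$
A prediction set $\hat C\subseteq\mathcal Y_n\cup\{\circledast\}$ *misses* if $\phi_{\mathcal Y_n}(Y_{n+1})\notin\hat C$. A *$k$-rule* is a possibly randomized procedure with $|\hat C|\le k$. As in [1], the joker counts as one element. It is not an abstention, because it is wrong whenever the test label has been seen.

A *model* is a nonempty family $\mathcal H$ of maps $\mathcal X\to\mathcal Y$. It *fits* a sample if one of its members labels the whole sample correctly. For i.i.d. data from $P$, define
$$\mathrm{err}^*(P)=\inf_{h\in\mathcal H}P[h(X)\ne Y],\qquad 
\varepsilon_{n,k}=\inf_{k\text{-rules}}\ \sup_P\,\big\{\mathbb P[\text{miss}]-\mathrm{err}^*(P)\big\}.$$
The supremum is over all populations, which is the *agnostic* setting.

### 2.2 From Closed-Set Dimensions to Open-Set Scenarios

A *$k$-box of order $d$* consists of distinct points $x_1,\dots,x_d$ and *sides* $A_1,\dots,A_d$, each containing $k+1$ labels. A model *shatters* the box if it realizes every labeling in $A_1\times\dots\times A_d$. We use four dimensions, each possibly infinite.

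- The **$k$-Natarajan dimension** $d_k$ is the largest order of a shattered $k$-box [4, 9].
- The **witnessed dimension** $w_k\le d_k$, introduced here, is the largest order of a $k$-box for which some finite labeled sample $W$ has two properties. The members of $\mathcal H$ that agree with $W$ shatter the box, and at least $k$ labels of each side occur in $W$.
- The **DS dimension** $d_{\rm DS}$ is the largest number of points on which $\mathcal H$ realizes a *pseudo-cube*. This is a finite nonempty family of labelings in which, for every member and every point, another member differs at exactly that point [6].
- The **graph dimension** $d_{\rm G}$ is the largest size of a labeled sample each of whose subsets is exactly the set labeled correctly by some $h\in\mathcal H$ [4].

They satisfy $d_1\le d_{\rm DS}\le d_{\rm G}$ [6], and both gaps can be infinite.

**Example 1** (after [17]). For each finite $S\subset\mathbb N$, let $h_S$ assign a label reserved for $S$ to the points of $S$, and the label $0$ elsewhere. Then $d_1=d_{\rm DS}=1$ and $d_{\rm G}=\infty$. Merging the nonzero labels produces a binary model of infinite VC dimension.

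**Example 2.** Take the model of [5] with $d_1=1$ and $d_{\rm DS}=\infty$. For every label $y$, add a point at which all members of the model equal $y$. The enlarged model has $w_1=d_1=1$ and $d_{\rm DS}=\infty$.

## 3 Predicting with a Fixed Dictionary and a Joker

We first fix $B$ and predict $\phi_B(Y)$. The predictor sees the full training labels, including those outside $B$. Example 1 shows that it cannot afford to discard their names.

**Theorem 1.** *Let $|B|\le n$. Suppose that, among the $k$-boxes whose sides each have at most one label outside $B$, the model $\mathcal H$ shatters none of order greater than $d$. Put*
$$a=2(k+2)^2\,d\log(n+1).\tag{1}$$
*There is a map $\mathcal A_{\mathcal H,B}$ returning at most $k$ elements of $B\cup\{\circledast\}$ such that, for every $m\le n$ and every exchangeable sequence $Z_1,\dots,Z_{m+1}$ almost surely fitted by $\mathcal H$,*
$$\mathbb P\big[\phi_B(Y_{m+1})\notin\mathcal A_{\mathcal H,B}(Z_{1:m},X_{m+1})\big]\le\frac a{m+1}.$$

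The proof walks through a family of labelings, changing one point at a time. Some steps reduce the number of shattered boxes by a constant factor, so there are few of them. Every other step creates a label outside $B$. If the walk starts with as many outside labels as possible, steps of the second kind cannot outnumber those of the first.

## 4 Open-Set Classification

### 4.1 Combining Dictionaries in Well-Specified Models

Theorem 1 does not apply to $B=\mathcal Y_n$, which contains every training label but perhaps not the test label. We therefore combine several smaller dictionaries.

Let $M_1,\dots,M_J\subseteq M$, and suppose that every set of at most $k+1$ labels of $M$ lies in some $M_j$. Given lists $L_j\subseteq M_j\cup\{\circledast\}$ of size at most $k$, define
$$\Pi=\{y\in M\cup\{\circledast\}:\ \phi_{M_j}(y)\in L_j\text{ for all }j\}.\tag{2}$$
This set has two properties.

- **(P1)** $|\Pi|\le k$. Otherwise some $\phi_{M_j}$ would fix $k+1$ elements of $\Pi$, all of which would belong to $L_j$.
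- **(P2)** If $\phi_{M_j}(y)\in L_j$ for all $j$, then $\phi_M(y)\in\Pi$. This holds because $\phi_{M_j}\circ\phi_M=\phi_{M_j}$.

Taking $M_j$ to be the labels observed outside the $j$th of $k+2$ folds gives the next result.

**Theorem 2.** *If $w_k<\infty$, there is a $k$-rule such that, for every exchangeable sequence $Z_1,\dots,Z_{n+1}$ almost surely fitted by $\mathcal H$,*
$$\mathbb P[\text{miss}]\le 2(k+2)^4\,\frac{w_k\log(n+1)}{n+1}.$$
*Conversely, for any model and $n\ge2k\log(8k)$, every $k$-rule misses with probability at least $c_k\min\{1,w_k/n\}$ under some i.i.d. population labeled by a member of $\mathcal H$.*

For $k=1$, a wrong decision about novelty is a miss. The upper bound therefore controls both missing jokers and unnecessary ones. In Example 2, one answer is correct with probability $1-O(\log n/n)$, although the model is unlearnable without the joker.

### 4.2 Good–Turing Selection among Candidate Predictors

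Under misspecification, we must estimate the coverage of many candidates. A holdout of size $m$ gives an estimation error of order $m^{-1/2}$, while omitting its labels from the dictionary can cost order $m/n$. Balancing the two gives only $n^{-1/3}$. The following construction avoids this loss.

Let $I$ be a finite set. For every dictionary $B$ and $s\in I$, fix a *candidate* $f_{B,s}$ that maps features to at most $k$ elements of $B\cup\{\circledast\}$. Its dependence on $B$ is arbitrary. Take an i.i.d. sample of Poisson size with mean $t$, and let $M$ be its set of labels.

Put $J=5k$ and $K=\binom J2$. Give every label an independent *color* $c(y)$, uniform among the $K$ two-element subsets of $[J]$, and define
$$M_j=\{y\in M:j\notin c(y)\}.$$
Any $k+1$ labels are withheld from at most $2k+2<J$ dictionaries, so (P1) and (P2) hold. For $\sigma\in I^J$, let $L_j(x)=f_{M_j,\sigma_j}(x)$, and form $\Pi_\sigma(x)$ by (2).

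For $L\subseteq M$ with $|L|\le k$, let $\nu(L)\ge3k$ be the number of indices $j$ with $L\subseteq M_j$. Define
$$\xi_j(x)=\begin{cases}1,&\circledast\in L_j(x),\\ 1-J/\nu(L_j(x)),&\text{otherwise,}\end{cases}
\qquad v_\sigma(x)=\Big(\frac1J\sum_{j=1}^J\xi_j(x)\Big)^2.\tag{3}$$
Since $|\xi_j|\le1$, we have $v_\sigma\in[0,1]$. The set $\hat C_\sigma(x)$ contains the named labels of $\Pi_\sigma(x)$, and includes the joker with probability $v_\sigma(x)$.

The point of (3) is that each product $\xi_j\xi_l$ ignores all labels of some color. Singletons of that color can then stand in for new labels. For every $j,l\in[J]$, fix a color $e_{jl}\supseteq\{j,l\}$. Let $\mathcal S_1$ index the observations whose label occurs once, and set
$$\hat G(\sigma)=\frac1t\sum_{i\notin\mathcal S_1}\mathbb I[Y_i\in\Pi_\sigma(X_i)]
+\frac K{tJ^2}\sum_{j,l}\ \sum_{i\in\mathcal S_1:\,c(Y_i)=e_{jl}}\xi_j(X_i)\xi_l(X_i).$$
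This estimates $G(\sigma)$, the probability that $\phi_M(Y)\in\hat C_\sigma(X)$ for a fresh pair, conditional on the sample and colors.

**Theorem 3.** *Almost surely, $\Pi_\sigma(x)\subseteq\hat C_\sigma(x)$ and $|\hat C_\sigma(x)|\le k$. If $\hat\sigma$ maximizes $\hat G$, then for every population*
$$\mathbb E\Big[\max_\sigma G(\sigma)-G(\hat\sigma)\Big]\le12K\sqrt{\frac{\log(2|I|^J)}t}.$$

### 4.3 Rates for Misspecified Models

Theorem 1 supplies the candidates, and Theorem 3 selects among them. The sample size in the resulting statement is fixed.

**Theorem 4.** *For every model, every $k\ge1$ and every $n\ge25$,*
$$c_k\min\Big\{1,\frac{d_k}n\Big\}-\frac{C_k}n\ \le\ \varepsilon_{n,k}\ \le\ C_k\sqrt{\frac{(d_k+1)\log^3n}n}.$$
*For $k=1$, also $\varepsilon_{n,1}\ge c_1\min\{1,\sqrt{d_1/n}\}$.*

Thus, for every model with $1\le d_1<\infty$, the open-set sample complexity is $\widetilde\Theta(d_1/\epsilon^2)$.

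### 4.4 Open-Set Conformal Classification

We now calibrate the predictor so that coverage does not depend on the model. For $n<36$, output $\mathcal Y_n\cup\{\circledast\}$. Otherwise let $m=\lceil\sqrt n\rceil$, and train the rule $\hat C_0$ of Theorem 4 on the first $n-m$ observations. Each evaluation of $\hat C_0$ uses a separate coin for the joker.

For $i>n-m$, let $\mathcal Y^{(-i)}$ be the labels of the other $n-1$ observations, and put
$$\psi=\frac{2+\sum_{i=n-m+1}^n e_i}{m+1},\qquad e_i=\mathbb I\big[\phi_{\mathcal Y^{(-i)}}(Y_i)\notin\hat C_0(X_i)\big].$$
Output $\hat C_0(X_{n+1})$ if $\psi\le\alpha$, and $\mathcal Y_n\cup\{\circledast\}$ otherwise.

**Theorem 5.** *Fix $k\ge1$ and $\alpha\in(0,1)$. The following are equivalent.*

1. *$d_k<\infty$.*
2. *$\varepsilon_{n,k}\to0$.*
3. *Some procedure misses with probability at most $\alpha$ for every $n$ and every exchangeable sequence, and under i.i.d. sampling satisfies*
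$$\sup_{P:\ \mathrm{err}^*(P)\le\alpha-\eta}\mathbb P\big[|\hat C|>k\big]\longrightarrow0\qquad\text{for every }\eta\in(0,\alpha).$$

*When these conditions hold, the procedure above satisfies the third.*

## 5 Other Ways of Scoring New Labels

The benchmark $\mathrm{err}^*$ is the ordinary error of the best classifier. One could instead credit a classifier whenever its prediction and the truth are both unseen. This gives the benchmark
$$\mathrm{err}^{\circledast}_n=\inf_{h\in\mathcal H}P\big[\phi_{\mathcal Y_n}(h(X))\ne\phi_{\mathcal Y_n}(Y)\big],$$
where $\mathcal Y_n$ is held fixed. Define $\varepsilon_n^{\circledast}$ like $\varepsilon_{n,1}$, with $\mathbb E[\mathrm{err}^{\circledast}_n]$ replacing $\mathrm{err}^*$.

**Theorem 6.** *Let $n\ge25$. If $1\le d_{\rm G}<\infty$, then*
$$c_1\min\Big\{1,\sqrt{\frac{d_{\rm G}}{n\log(d_{\rm G}+1)}}\Big\}\le\varepsilon_n^{\circledast}\le C_1\sqrt{\frac{d_{\rm G}\log n}n}.$$
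*If $d_{\rm G}=\infty$, then $\varepsilon_n^{\circledast}\ge c_1$.*

For hierarchical labels, a natural extension uses one joker for each genus. Finite Natarajan dimension no longer suffices, even with two genera.

**Proposition 1.** *If $d_{\rm DS}=\infty$, there is a map $\chi:\mathcal Y\to\{0,1\}$ with the following property. For infinitely many $n$, every predictor of $\chi(Y_{n+1})$ errs with probability at least $1/9$ under some i.i.d. population labeled by a member of $\mathcal H$.*

## 6 Discussion

A model of finite Natarajan dimension supports both identification and novelty detection, with no assumption on rare classes. When the dimension is infinite, no choice of score or sample split yields uniformly vanishing excess error for single answers.

Three limitations remain. Our rules enumerate labelings of the sample, and we give no efficient implementation. The rates have logarithmic gaps, and for $k\ge2$ the two sides of Theorem 4 differ in their dependence on $n$. Finally, Theorem 5 controls the probability of a large set rather than its expected size.

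## A1 Mathematical Proofs

### A1.1 Main Auxiliary Lemma for a Fixed Dictionary

Assume the hypotheses of Theorem 1. Fix a set $D$ of at most $n+1$ features, and call the restrictions of members of $\mathcal H$ to $D$ *words*. Within a family $F$ of words, the *line* through $f$ at $x$ consists of the words that agree with $f$ outside $x$. The point $x$ is *ambiguous for $f$* if $\phi_B(g(x))$ takes more than $k$ values as $g$ ranges over this line.

**Lemma A1.** *Every finite nonempty family $F$ of words contains a word with at most $a$ ambiguous points.*

*Proof.* Suppose not. Let $u(f)=|\{x:f(x)\notin B\}|$, choose $f^0\in F$ maximizing $u$, and put $\Lambda_x=B\cup\{f^0(x)\}$.

For $V\subseteq F$, let $\Phi(V)$ count the $k$-boxes shattered by $V$ whose side at each of their points $x$ lies in $\Lambda_x$. The box of order zero is counted when $V\ne\emptyset$. Every counted box has order at most $d$, so
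$$\Phi(F)\le\Big(1+(n+1)\tbinom{n+1}{k+1}\Big)^d\le(n+1)^{(k+2)d}.$$

Write $V_{x,y}=\{g\in V:g(x)=y\}$. For any $A\subseteq\Lambda_x$ of size $k+1$,
$$\sum_{y\in A}\Phi(V_{x,y})\le k\,\Phi(V).\tag{A1}$$
Indeed, a box counted on the left does not involve $x$ and is shattered by $V$. If it is counted at most $k$ times, the right side accounts for it. If it is counted $k+1$ times, then $V$ also shatters its extension by the side $A$ at $x$. These two boxes contribute $2k\ge k+1$ on the right.

We construct a walk in $F$ from $f^0$, recording some points along the way. Let $V$ be the set of words that agree with the current word $f$ at all recorded points. Initially $V=F$. At each step, choose a point $x$ that is ambiguous for $f$ in $F$ and has not been chosen before. Then $f(x)=f^0(x)$, and the line through $f$ at $x$ lies in $V$.

*Case 1: the line takes at least $k+1$ values in $\Lambda_x$.* By (A1), one such value $y$ satisfies $\Phi(V_{x,y})\le\frac k{k+1}\Phi(V)$. Move along the line to this value and record $x$. The count $u$ decreases by at most one.

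*Case 2: the line takes at most $k$ values in $\Lambda_x$.* By ambiguity, it takes exactly $k$ values in $B$ and some value outside $B$. The current value lies in $\Lambda_x$, so it is one of those $k$ values in $B$. Move to a value outside $B$ without recording $x$. Then $u$ increases by one and $V$ is unchanged.

The set $V$ always contains the current word, so $\Phi(V)\ge1$. Hence Case 1 occurs at most $(k+1)\log\Phi(F)\le a/2$ times. Since $u$ never exceeds $u(f^0)$, Case 2 occurs no more often than Case 1. Thus the walk has at most $a$ steps. But every word has more than $a$ ambiguous points, so the walk can be continued for $\lfloor a\rfloor+1$ steps. This is a contradiction. □

*Proof of Theorem 1.* First consider a finite family of words. Repeatedly remove a word supplied by Lemma A1, and list the words in reverse order of removal. Each word has at most $a$ ambiguous points within the initial segment ending at it.

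Given $x$ and a labeling of $D\setminus\{x\}$, scan the words that extend this labeling, and output the first $k$ distinct values of $\phi_B$ at $x$, or all values if there are fewer. The output contains $\phi_B(f(x))$ whenever $x$ is not ambiguous for $f$ in its initial segment. Thus each word suffers at most $a$ leave-one-out errors.

The full family of words is countable. Exhaust it by finite families and take a diagonal subsequence of the resulting predictors. This is possible because there are countably many inputs and finitely many outputs. The limit retains the bound, since each word involves only $|D|$ inputs. Fix such a predictor for every $D$.

Now define $\mathcal A_{\mathcal H,B}$. Associate each training feature with its first observed label. If the test feature is among them, return $\phi_B$ of that label. Otherwise use the predictor for the set $D$ of distinct training and test features. On a fitted sample, this map ignores the training order and makes at most $a$ errors among the $m+1$ leave-one-out predictions. Exchangeability completes the proof. □

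### A1.2 Well-Specified Models

*Proof of Theorem 2.* Split $[n]$ into $k+2$ folds $I_j$ as evenly as possible, so that $|I_j|+1\ge(n+1)/(k+2)$. Let $W_j$ be the data outside $I_j$, let $M_j$ be their labels, and let $\mathcal H_j$ consist of the members of $\mathcal H$ agreeing with $W_j$. Put
$$L_j=\mathcal A_{\mathcal H_j,M_j}(Z_{I_j},X_{n+1}),$$
and output (2) with $M=\mathcal Y_n$. Each observed label is absent from at most one $M_j$, so (P1) applies.

Conditional on $W_j$, the fold and the test point are exchangeable and fitted by $\mathcal H_j$. Theorem 1 applies with $d=w_k$, so $L_j$ fails with probability at most $(k+2)a/(n+1)$. Property (P2) and a union bound prove the upper bound.

For the lower bound, assume $w_k\ge1$ and take a witnessed box of order
$$d=\min\{w_k,\lfloor n/(2k\log(8k))\rfloor\}.$$
Keep at most $kd$ witness observations, supplying $k$ labels for each side. Give each box point mass $1/n$, and spread the remaining mass, which is at least $1/2$, uniformly over the witnesses. Choose the box labels independently and uniformly from their sides.

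A given box point is absent from the data with probability $(1-1/n)^n\ge1/4$. Its $k$ witnessed labels all appear except with probability at most $ke^{-n/(2kd)}\le1/8$. When both events occur, its label is conditionally uniform on $k+1$ values that remain distinct under $\phi_{\mathcal Y_n}$. The average miss probability is therefore at least $d/(8(k+1)n)$. □

### A1.3 Good–Turing Selection

*Proof of Theorem 3.* If $\circledast\in\Pi_\sigma(x)$, every list contains the joker, so $v_\sigma(x)=1$. This proves the inclusion.

By (P1), the size could exceed $k$ only if $\Pi=\Pi_\sigma(x)$ consists of $k$ named labels. In that case, $L_j=\Pi$ for the $\nu(\Pi)$ indices with $\Pi\subseteq M_j$, and every other list contains the joker. Thus $\sum_j\xi_j=0$, and the joker is omitted.

For the estimation error, fix $\sigma$ and write
$$G(\sigma)=P[Y\in\Pi_\sigma(X)]+\frac1{J^2}\sum_{j,l}E_P\big[\xi_j(X)\xi_l(X)\,\mathbb I[Y\notin M]\big].$$
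Matching terms with $\hat G$ gives $\hat G-G=\Delta_0+J^{-2}\sum_{j,l}\Delta_{jl}$. We show that each of these errors satisfies
$$\mathbb E e^{\theta t\Delta}\le e^{2tK^2\theta^2}\qquad\text{for }|\theta|\le1/K.\tag{A2}$$
Under Poisson sampling, the data of different labels are independent. Label $y$ has count $N_y\sim\mathrm{Poisson}(\lambda_y)$, where $\lambda_y=tP[Y=y]$. Labels of probability zero can be ignored.

*Seen labels.* Condition on $M$ and its colors, which determine $\Pi_\sigma$. For $y\in M$, put
$$q_y=P[y\in\Pi_\sigma(X)\mid Y=y],\qquad T_y=\mathbb I[N_y\ge2]\sum_{i:Y_i=y}\mathbb I[y\in\Pi_\sigma(X_i)].$$
Then $t\Delta_0=\sum_{y\in M}(T_y-\lambda_yq_y)$, with conditionally independent terms. Write $\lambda=\lambda_y$ and $z=q_y(e^\theta-1)$. Summing over the Poisson law conditioned on $N_y\ge1$ gives
$$\mathbb Ee^{\theta T_y}=e^{\lambda z}+\frac{e^{\lambda z}-1-\lambda z}{e^\lambda-1}\le e^{\lambda z}\Big(1+\frac{\lambda z^2}2\Big).$$
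The inequality uses $1-(1+s)e^{-s}\le s^2e^{|s|}/2$, together with $|z|\le1/2$ and $e^\lambda-1\ge\lambda e^{\lambda/2}$. Since $K\ge10$, we have $z\le q_y\theta+\theta^2$ and $z^2\le2\theta^2$. Hence $\mathbb Ee^{\theta(T_y-\lambda q_y)}\le e^{2\lambda\theta^2}$, and multiplying proves (A2) for $\Delta_0$.

*New labels.* Fix $j,l$, and condition on the observed labels of color different from $e_{jl}$, together with their colors. This determines $M_j$ and $M_l$. It also determines $g=\xi_j\xi_l$, because $\nu(L)$ depends only on the colors of the labels in $L$.

The remaining labels stay independent. Each is conditioned on the event $\{c(y)=e_{jl}\}\cup\{N_y=0\}$, whose probability $\pi_y$ is at least $1/K$. Let $\bar g_y=E_P[g(X)\mid Y=y]$. Then $t\Delta_{jl}$ is the sum over these labels of
$$U_y=\begin{cases}Kg(X_i),&\text{if }c(y)=e_{jl}\text{ and }i\text{ is the only observation of }y,\\ -\lambda_y\bar g_y,&\text{if }N_y=0,\\ 0,&\text{otherwise.}\end{cases}$$
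With $\lambda=\lambda_y$, the first two cases have conditional probabilities $\lambda e^{-\lambda}/(K\pi_y)$ and $e^{-\lambda}/\pi_y$. Therefore $\mathbb EU_y=0$. Since $|g|\le1$,
$$\mathbb E\big[U_y^2e^{|\theta U_y|}\big]\le eK^2\lambda+K\lambda^2e^{-\lambda/2}\le4K^2\lambda.$$
Thus $\mathbb Ee^{\theta U_y}\le e^{2K^2\lambda\theta^2}$. The sum converges absolutely, so multiplication and Fatou's lemma prove (A2).

Finally, put $\ell=\log(2|I|^J)$. The theorem is trivial if $\ell>t$. Otherwise (A2), with $\theta=K^{-1}\sqrt{\ell/t}$, gives
$$\mathbb E\max_\sigma|\Delta|\le\frac{\ell}{\theta t}+2K^2\theta=3K\sqrt{\ell/t}.$$
Hence $\mathbb E\max_\sigma|\hat G-G|\le6K\sqrt{\ell/t}$, and maximizing $\hat G$ loses at most twice this amount. □

### A1.4 Upper Bound for Misspecified Models

Let $R$ denote the miss probability conditional on the data and on all randomness except the final joker coin. We use the following elementary bound. For disjoint i.i.d. samples of sizes $r$ and $s$, a fresh label is absent from the first and present in the second with probability at most
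$$\sum_y p_y(1-p_y)^r\,sp_y\le\frac s{r+1},\qquad p_y=P[Y=y].\tag{A3}$$

**Lemma A2.** *Let the data be i.i.d., let $\sqrt{n\log(n+1)}\le m\le n/4$, and fix a finite set $I$. Suppose the first $m$ observations determine candidates $f_{B,s}$ for $|B|\le n$ and $s\in I$. There are a $k$-rule and dictionaries $M_1,\dots,M_J\subseteq M\subseteq\mathcal Y_n$, with the dictionaries independent of those $m$ observations, such that*
$$R\le\min_\sigma P\big[\phi_{M_j}(Y)\notin f_{M_j,\sigma_j}(X)\text{ for some }j\big]+\zeta,$$
*where $\zeta\ge0$ and $\mathbb E\zeta\le C_k\big(\sqrt{\log(2|I|)/n}+m/n\big)$.*

*Proof.* Put $t=n-2m$ and draw an independent $N\sim\mathrm{Poisson}(t)$. If $N\le n-m$, apply Section 4.2 to the next $N$ observations. Otherwise set all dictionaries to be empty and output the joker. By the Poisson Bernstein bound, this exception has probability at most $e^{-m^2/(2n)}\le n^{-1/2}$.

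For the analysis, extend the data to an infinite i.i.d. sequence independent of the test point, and define the candidates arbitrarily for $|B|>n$. Conditional on the first $m$ observations, Theorem 3 and (P2) bound the probability of omitting $\phi_M(Y)$.

Any further miss requires $Y\in\mathcal Y_n\setminus M$. Outside the exception, (A3) bounds its probability by
$$\mathbb E\frac{(n-N)_+}{N+1}\le\frac{\mathbb E(n+1-N)_+}t\le\frac{2m+1+\sqrt t}t.$$
Adding the three errors proves the lemma. □

*Proof of the upper bound in Theorem 4.* Assume $d_k<\infty$, and define $a$ by (1) with $d=d_k+1$. Put
$$b=\lceil2(k+1)a\rceil,\quad r=\lceil2(k+1)^2\log(n+1)\rceil,\quad\kappa=br,\quad Q=\kappa\log(n+1).$$
Then $Q\le C_k(d_k+1)\log^3n$. We may assume $Q\le n/100$, since otherwise the claim is trivial. Set $m=\lceil\sqrt{Qn}\rceil$. It satisfies the conditions of Lemma A2, and $m\ge2\kappa$.

Let $I=[m]^\kappa$. An index $s\in I$ specifies $r$ training sequences of length $b$ from the first $m$ observations. Run $\mathcal A_{\mathcal H,B}$ on each sequence, and let $f_{B,s}(x)$ contain the answers that appear in more than $rk/(k+1)$ of the lists. There are at most $k$ such answers.

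Fix $B$ and $h\in\mathcal H$, and consider the events
$$E_s=\{(x,y):h(x)=y,\ \phi_B(y)\notin f_{B,s}(x)\}.$$
We claim that some $E_s$ contains none of the first $m$ observations. Let $T$ consist of those observations that $h$ labels correctly. The claim is immediate if $T$ is empty.

Otherwise, for every distribution on $T$, Theorem 1 gives error at most $1/(2(k+1))$ from $b$ i.i.d. training draws. By the finite minimax theorem, some distribution on $T^b$ attains this error bound at every point of $T$. Draw $r$ independent sequences from it. By Hoeffding's inequality, a given point is missed by at least $r/(k+1)$ lists with probability at most
$$e^{-r/(2(k+1)^2)}\le\frac1{n+1}.$$
A union bound over $T$ proves the claim.

For fixed $s$, at least $m-\kappa$ observations are independent of $E_s$. Consequently
$$\mathbb P\big[\min_sP(E_s)>\tau\big]\le m^\kappa e^{-\tau(m-\kappa)},\qquad 
\mathbb E\min_sP(E_s)\le\frac{\kappa\log m+1}{m-\kappa}\le\frac{4Q}m.$$
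Apply this conditionally to each $B=M_j$ in Lemma A2, and let the error of $h$ approach $\mathrm{err}^*(P)$. Since $\log|I|\le Q$, we obtain
$$\mathbb E\big(R-\mathrm{err}^*(P)\big)_+\le\frac{4JQ}m+\mathbb E\zeta\le C_k\sqrt{Q/n}.\tag{A4}$$
□

### A1.5 Lower Bounds for Misspecified Models

Choose $\rho_k>0$ such that $((k+1)\rho+1)e^{-\rho}\le1/(8(k+1))$ for all $\rho\ge\rho_k$.

**Lemma A3.** *Suppose $1\le d\le d_k-2$ and $(k+1)\rho_kd/n\le\beta\le1-d/n$. For every $k$-rule, some population with $\mathrm{err}^*\le\beta$ satisfies*
$$\mathbb P[\text{miss}]\ge\beta+\frac d{8(k+1)n}-\frac\beta d.$$

*Proof.* Take a shattered box on $x_0,\dots,x_{d+1}$. Choose a set $U$ of exactly $(k+1)d$ labels containing $A_1,\dots,A_d$. Define a population as follows.

- The point $x_0$ has mass $\beta$, and its label is uniform on $U$.
- Each of $x_1,\dots,x_d$ has mass $1/n$ and a fixed label $y_i\in A_i$.
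- The remaining mass lies on $x_{d+1}$, with a fixed label from its side.

Shattering gives $\mathrm{err}^*\le\beta$. We average over independent uniform choices of $y_1,\dots,y_d$.

Put $\rho=\beta n/|U|\ge\rho_k$. Each label of $U$ is unseen with probability at most $e^{-\rho}$. Coverage at $x_0$ is therefore at most $1/d+e^{-\rho}$.

For $1\le i\le d$, with probability at least $1/4-(k+1)e^{-\rho}$, the point $x_i$ is absent from the data and all of $A_i$ is seen. The conditional miss probability at $x_i$ is then at least $1/(k+1)$. The total is at least
$$\beta-\frac\beta d+\frac dn\Big(\frac1{4(k+1)}-e^{-\rho}-(k+1)\rho e^{-\rho}\Big),$$
which proves the lemma. □

*Proof of the lower bounds in Theorem 4.* Apply Lemma A3 with
$$d=\min\Big\{d_k-2,\Big\lfloor\frac n{(k+1)\rho_k+1}\Big\rfloor\Big\},\qquad\beta=\frac{(k+1)\rho_kd}n.$$
If $d<1$, the first bound instead follows from $\varepsilon_{n,k}\ge0$ after enlarging $C_k$.

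For $k=1$, assume $d_1\ge1$ and use Assouad's argument on a shattered box of order $d=\min\{d_1,\lfloor n/25\rfloor\}$. Put $\delta=\frac14\sqrt{d/n}$. Let $X$ be uniform on the box points. At $x_i$, let $Y$ equal a preferred label $y_i\in A_i$ with probability $(1+\delta)/2$, and the other label otherwise. Then $\mathrm{err}^*=(1-\delta)/2$.

Changing one preferred label changes the data law by Kullback–Leibler divergence at most $3n\delta^2/d=3/16$. By Pinsker's inequality, the total variation distance is below $1/2$. With uniformly random preferred labels, any answer at $x_i$ therefore differs from $y_i$ with probability at least $1/4$. If the joker earns no credit, the excess error is at least $\delta/4$.

Each label in the support has probability at least $1/(4d)$, so the joker recovers at most $e^{-n/(4d)}$. As $n\ge25d$,
$$\frac\delta4-e^{-n/(4d)}\ge\frac1{32}\sqrt{d/n}.\tag{A5}$$
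□

### A1.6 Open-Set Conformal Classification

*Proof of Theorem 5.* Theorem 4 shows that conditions 1 and 2 are equivalent. Assume condition 1, and use the procedure of Section 4.4.

For $n-m<i\le n+1$, define $\tilde e_i$ like $e_i$, using the labels of the other $n$ points among $Z_1,\dots,Z_{n+1}$. These $m+1$ indicators are exchangeable. For $i\le n$, the inequality $\tilde e_i\ne e_i$ requires $Y_i$ to be the only observed occurrence of $Y_{n+1}$. Hence
$$T:=\sum_i\tilde e_i\le2+\sum_ie_i=(m+1)\psi.$$
A miss requires $\tilde e_{n+1}=1$ and $\psi\le\alpha$. By exchangeability,
$$\mathbb P[\text{miss}]\le\mathbb E\Big[\frac T{m+1}\,\mathbb I[T\le\alpha(m+1)]\Big]\le\alpha.$$

Now let the data be i.i.d. Replacing $\mathcal Y^{(-i)}$ by $\mathcal Y_{n-m}$ changes $e_i$ with probability at most $m/(n-m+1)$, by (A3). The modified indicators are conditionally i.i.d. with mean $R$. Thus
$$\mathbb E(\psi-\mathrm{err}^*)_+\le\mathbb E(R-\mathrm{err}^*)_++\frac1{\sqrt m}+\frac m{n-m+1}+\frac2m.$$
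This tends to zero uniformly by (A4), and Markov's inequality gives condition 3.

Conversely, suppose condition 3 holds and $d_k=\infty$. Put $\gamma(\beta)=\min\{1-\beta,\beta/((k+1)\rho_k)\}$. By continuity, some $\beta\in(0,\alpha)$ satisfies
$$\beta+\frac{\gamma(\beta)}{8(k+1)}>\alpha.$$
Replace every output of size greater than $k$ by the empty set. The resulting $k$-rule misses with probability at most $\alpha+o(1)$, uniformly over populations with $\mathrm{err}^*\le\beta$. This contradicts Lemma A3 with $d=\lfloor\gamma(\beta)n\rfloor$. □

### A1.7 Other Ways of Scoring New Labels

We use two classical bounds.

- A model with $q$ labels and Natarajan dimension $d$ has at most $\sum_{i\le d}\binom\ell i\binom q2^i$ restrictions to $\ell$ points [18].
- Suppose a family of events has at most $\Gamma$ traces on any $2m$ points. For $\tau\ge8/m$, the probability that $m$ i.i.d. points all avoid some member of mass greater than $\tau$ is at most $2\Gamma2^{-\tau m/2}$ [19].

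*Proof of Theorem 6.* The model $\phi_B\circ\mathcal H$ has Natarajan dimension at most $d_{\rm G}$. Indeed, each side of a shattered box contains a label of $B$, and choosing one from each side gives a sample as in the definition of $d_{\rm G}$. For $|B|\le n$, this model therefore has at most $\Gamma=(n+1)^{3d_{\rm G}}$ restrictions to any set of at most $n$ points.

Put $m=\lceil\sqrt{d_{\rm G}n\log(n+1)}\rceil$. The upper bound is trivial unless $m\le n/4$. For each $B$, choose one member of $\phi_B\circ\mathcal H$ for each restriction to the first $m$ features. Index these candidates by $I=[\Gamma]$, allowing repetitions, and apply Lemma A2.

Given $M$, choose $h$ within $1/n$ of the infimum of $P[\phi_M(h(X))\ne\phi_M(Y)]$. This infimum is at most $\mathrm{err}_n^{\circledast}$, because $M\subseteq\mathcal Y_n$. The choice of $h$ is independent of the first $m$ observations. By the second classical bound, the representative of $\phi_{M_j}\circ h$ disagrees with it on expected mass $O(\log\Gamma/m)$. Lemma A2 now gives the upper bound.

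For the lower bound, take a sample of size $g\ge1$ as in the definition of the graph dimension, and let $B$ be its labels. The model $\phi_B\circ\mathcal H$ has at least $2^g$ restrictions to these points and at most $g+1$ values. By the first classical bound, it shatters a $1$-box of order $d'\ge g/(3\log_2(g+1))$. Retain $d=\min\{d',\lfloor n/25\rfloor\}$ points, and fix $2^d$ members of $\mathcal H$ that realize this box.

Use the populations from the proof of (A5), replacing each occurrence of $\circledast$ by an independent uniform label from a finite set $\Omega$. Choose $\Omega$ disjoint from $B$ and from the values of the $2^d$ members on the box points. Their values outside $B$ are then never observed. A test label from $\Omega$ has been seen with probability at most $n/|\Omega|$. Hence
$$\mathbb E[\mathrm{err}_n^{\circledast}]\le\frac{1-\delta}2+\frac n{|\Omega|}.$$

Applying $\phi_B$ to a correct open-set answer gives $\phi_B(Y)$, unless $Y$ is an unseen label of $B$. The independent names drawn from $\Omega$ do not change the divergences between data laws. The proof of (A5) therefore gives excess error at least $\sqrt{d/n}/32-n/|\Omega|$. Let $|\Omega|\to\infty$, and take $g=d_{\rm G}$, or arbitrarily large $g$ if $d_{\rm G}=\infty$. □

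*Proof of Proposition 1.* For each $n$, choose a pseudo-cube $F_n$ on at least $2n$ points. Given $\chi$, consider the line through a uniform word of $F_n$ at a uniform point. Let $r_n(\chi)$ be the expected fraction of its labels that lie in the less frequent genus.

Choose the values $\chi(y)$ independently and uniformly. Every line has at least two distinct labels. By concavity of $q\mapsto\min\{q,1-q\}$, its minority fraction is at least half the fraction of its pairs that have different genera. Thus $\mathbb Er_n(\chi)\ge1/4$. By the reverse Fatou lemma, some $\chi$ has $\limsup_nr_n(\chi)\ge1/4$.

Fix this $\chi$. Let the features be uniform on the points of $F_n$, and label them by a uniformly chosen word. The test feature is absent from the data with probability at least $1/2$. On that event, even revealing all the other labels leaves the word uniform on its line. Every predictor therefore has average error at least $r_n(\chi)/2$, which exceeds $1/9$ for infinitely many $n$. □
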